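# Learnable and unlearnable Nash equilibria in the Sherrington–Kirkpatrick game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when any rule at all can learn a Nash equilibrium of a large random game from observed payoffs. We consider the Gaussian Sherrington–Kirkpatrick game with non-zero random bias, and its grand-canonical version. Expected payoffs are observed exactly, and the number of players $N$ tends to infinity. For each payoff correlation $\Gamma$ we prove that there is a sharp regret threshold $\rho(\Gamma)$. Players who see only their own payoffs can reach any mean regret above it in a number of rounds independent of $N$. A planner who sees everybody's payoffs needs order $N$ rounds to reach any mean regret below it. We show that $\rho=0$ on an interval $[\Gamma_+,1]$ with $\Gamma_+<1$. We also show that $\rho>0$ on an interval $(-1,\Gamma_-]$ with $\Gamma_->0$, although $\rho(-1)=0$. In this ensemble, the learnability of potential games therefore survives a perturbation of fixed size, and that of zero-sum games does not. The constants $\Gamma_\pm$ are not explicit, and the successful rule is purpose-built.

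## I. Introduction

Nash equilibrium is often justified as the end point of learning. This is well founded in two classes of games. In potential games improving moves increase a common objective, and in zero-sum games the time averages of no-regret play converge [1]. Most games belong to neither class.

Random games offer a way of finding out what is typical. Galla and Farmer [2] found chaotic learning in games with many actions. Garnier-Brun, Benzaquen and Bouchaud [3] introduced the Sherrington–Kirkpatrick (SK) game, with many players and two actions, and argued that it is unlearnable. Chan and Galla [4] showed that generic payoff matrices add a random bias to this game, which removes the trivial equilibrium where everybody mixes uniformly. They also defined a grand-canonical version. For long memories they report volatile motion at negative payoff correlation $\Gamma$ and many fixed points at positive $\Gamma$. They take up the question of whether a few parameters decide the success of learning, as the Reynolds number decides the onset of turbulence.

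These studies concern one family of rules, so they do not tell us whether the rule or the game is at fault. The known exponential lower bounds for all rules [5] use specially constructed games. In the other direction, perturbation theory for near-potential games [6] gives an error that grows with the distance from a potential game. The evidence from asymmetric spin glasses is mixed. Crisanti and Sompolinsky found exponentially long convergence times [7], while other simulations suggest a transition at an intermediate degree of symmetry [8]. At infinite $N$, the dynamics in [3] freezes completely only for exactly symmetric couplings.

In this paper we treat all rules at once. We first show that, short of order $N$ rounds, neither central coordination nor computing power improves on a bounded number of rounds of uncoupled play. We then prove that there is a transition in learnability strictly between $\Gamma=0$ and $\Gamma=1$. The main difficulty is to make the regret arbitrarily small at a *fixed* $\Gamma<1$. No potential exists there, and players never see how their actions affect others. In matrix terms, they have access to products with the payoff matrix but not with its transpose.

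We use Gaussian conditioning as in approximate message passing [9], which was extended to correlated asymmetric matrices in [10]. The closest earlier algorithms are the incremental schemes for symmetric spin glasses [11–13]. For a bounded number of steps, first-order methods are known to reduce to message passing [14]. Lower bounds on matrix–vector products for linear problems, including products without the transpose, appear in [15]. Our reference process is a zero-temperature Parisi diffusion. The support of the Parisi measure has recently been determined [16], but we need different information: bounds of the scaling form predicted by Pankov [17], in a random field. We prove these directly.

Sec. II contains the model and the results. In Sec. III we reduce learning to a single-player problem. Secs. IV and V treat the unlearnable and the learnable regime, and Sec. VI contains our conclusions. Two technical proofs are in the appendices.

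## II. Model formulation and results

### A. Payoff structure

Player $i$ plays action $+1$ with probability $(1+m_i)/2$, and $-1$ otherwise. The expected payoff advantage of action $+1$ is

$$X_i(m)=\sum_j A_{ij}(m_j+\zeta)+h_i .\tag{1}$$

Here $A_{ii}=0$, and the pairs $(A_{ij},A_{ji})$ are independent centred Gaussians with variances $1/(N-1)$ and correlation $\Gamma\in[-1,1]$. The biases $h_i\sim\mathcal N(\mu,\Delta^2)$ are independent of each other and of $A$. **Throughout, $\zeta\in\{0,1\}$, $\mu\in\mathbb R$ and $\Delta>0$ are fixed.**

The biased game of [4] has $\zeta=\mu=0$. The grand-canonical game, with speculator fraction $s\in(0,1)$ and cost $\varepsilon$, has $\zeta=1$, $\mu=-2\varepsilon/\sqrt s$ and $\Delta^2=4(1-s)/s$. In that case $N$ counts the speculators, payoffs are multiplied by $2/\sqrt s$, and we ignore factors $1+O(1/N)$.

The regret of player $i$, meaning the gain from switching to a best response, is $\mathcal R(m_i,X_i)$, where

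$$\mathcal R(m,X)=\tfrac12(|X|-mX).$$

This function is 1-Lipschitz in $X$. The *mean regret* is its average over players.

For vectors we write $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$ and $\|x\|^2=\langle x,x\rangle$. For random variables $\|\cdot\|$ is the $L^2$ norm, and for matrices the operator norm. The Gaussian tail function is $\Psi$, and "whp" means with probability tending to one as $N\to\infty$. Constants $c,C>0$ may change from line to line.

### B. Learning rules

Under a *payoff-based rule*, each player chooses $m_i$ in each round and then observes $X_i(m)$. The choice may depend only on that player's own past observations and on private randomness. The rule may depend on $\Gamma,\zeta,\mu,\Delta$ and the target accuracy, but not on $N$. The batch Sato–Crutchfield update of [4] is an example.

A *planner* knows $h$, chooses arbitrary vectors $v$ adaptively, observes one product $Av$ per round, and outputs a profile. It may randomise and has unlimited computing power. A planner can simulate every payoff-based rule, and after $N$ rounds it can know the whole game.

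### C. Results

**Theorem 1.** *There is a 1-Lipschitz function $\rho:[-1,1]\to[0,\infty)$, given by Eq. (3), such that the following holds for every $\Gamma$ and $\epsilon>0$.*

*(a) Some payoff-based rule whp reaches mean regret at most $\rho(\Gamma)+\epsilon$, in a number of rounds independent of $N$.*

*(b) There is $c_0>0$ such that every planner using at most $c_0N$ rounds whp outputs a profile with mean regret at least $\rho(\Gamma)-\epsilon$.*

We call the game *learnable* if $\rho(\Gamma)=0$.

**Theorem 2.** *We have $\rho(-1)=0$, but there is $\Gamma_->0$ such that $\rho(\Gamma)>0$ for all $-1<\Gamma\le\Gamma_-$.*

**Theorem 3.** *There is $\Gamma_+<1$ such that $\rho(\Gamma)=0$ for all $\Gamma_+\le\Gamma\le1$. For such $\Gamma$ and any $\epsilon>0$, some payoff-based rule whp does the following.*

*(a) In a number of rounds independent of $N$, it reaches a pure profile in which all but $\epsilon N$ players play an exact best response.*

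*(b) After $O(\log\log N)$ further rounds, it stays forever at a pure profile in which every player has regret at most $\epsilon$.*

The constants $\Gamma_\pm$ depend only on $\zeta,\mu,\Delta$. In particular, $\Gamma_+$ does not depend on $\epsilon$.

## III. Effective single-player problem

### A. Schemes and outcomes

A *scheme* consists of $h\sim\mathcal N(\mu,\Delta^2)$, random variables $V_1,\dots,V_T$ that are orthonormal in $L^2$, and standard Gaussians $Z_1,\dots,Z_T$. Each $Z_n$ must be independent of

$$\mathcal H_{n-1}=\sigma(h,V_1,\dots,V_n,Z_1,\dots,Z_{n-1}).$$

Define two contractions of $L^2$ by

$$Ux=\sum_n\mathbb E[xV_n]Z_n,\qquad U^*x=\sum_n\mathbb E[xZ_n]V_n .$$

An *outcome* is a pair $(m,X)$ such that $|m|\le1$, the variable $x=m+\zeta$ lies in the span of the $V_n$, and

$$X=h+Ux+\Gamma U^*x.\tag{2}$$

The last two terms are the coloured noise and the retarded self-interaction of dynamic mean field theory. We set

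$$\rho(\Gamma)=\inf\mathbb E\,\mathcal R(m,X),\tag{3}$$

where the infimum is over all outcomes of all schemes. Since $\|U^*x\|=\|U^*m\|\le1$, the function $\rho$ is 1-Lipschitz.

It is enough for $x$ to be close to the span. We can append its normalised residual as $V_{T+1}$, with a fresh $Z_{T+1}$. This changes (2) in $L^2$ by the distance from $x$ to the span.

### B. Gaussian conditioning

Let $\bar A$ be centred Gaussian with $\mathbb E\bar A_{ij}\bar A_{kl}=(\delta_{ik}\delta_{jl}+\Gamma\delta_{il}\delta_{jk})/N$. Its law is orthogonally invariant. It can be coupled to $A$ so that $\|A-\bar A\|\to0$ in probability, and both matrices have norm at most 3 whp.

Let $v_1,\dots,v_T$ be orthonormal, and let $P_n$ project onto the span of the first $n$. With fresh standard Gaussian vectors $\xi_n$, put

$$z_n=(1-P_n)\bar Av_n+P_n\xi_n.$$

We allow $v_n$ to depend on $h$, on outside randomness, and on $\bar Av_j,\xi_j$ for $j<n$.

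**Lemma 4.** *Given this past, $z_n$ is a standard Gaussian vector. Whp, every $x$ in the span of the $v_n$ satisfies*

$$\Big\|\bar Ax-\sum_n\langle x,v_n\rangle z_n-\Gamma\sum_n\langle x,z_n\rangle v_n\Big\|\le C\sqrt{\frac{T+\log N}{N}}\,\|x\|.\tag{4}$$

*Proof.* Write $a_{jn}=\langle v_j,\bar Av_n\rangle$ and $\xi_{jn}=\langle v_j,\xi_n\rangle$. In a basis starting with $v_1,\dots,v_n$, the past reveals the first $n-1$ columns of $\bar A$. The variables $(1-P_n)\bar Av_n$, $a_{nn}$, and $a_{jn}-\Gamma a_{nj}$ for $j<n$ are uncorrelated with these columns and with each other. They are therefore fresh Gaussians, which gives the first claim.

The error in (4) is a linear map of the span into itself. Its $(j,n)$ entry is $a_{jn}-\Gamma a_{nj}-\xi_{jn}$ for $j<n$, $a_{nn}-(1+\Gamma)\xi_{nn}$ for $j=n$, and $-\Gamma\xi_{nj}$ for $j>n$. This is a sum of three triangular matrices, each with independent centred Gaussian entries of variance at most $2/N$. The standard norm bound gives (4). ∎

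### C. From a scheme to a learning rule

**Lemma 5.** *For every outcome and every $\epsilon>0$, some payoff-based rule with a bounded number of rounds produces a profile $\tilde m$ with $\|\tilde m-\mathbf m\|+\|X(\tilde m)-\mathbf X\|\le\epsilon$ whp. Here the pairs $(\mathbf m_i,\mathbf X_i)$ are independent copies of the outcome.*

*Proof.* By sampling successively from conditional laws, we may assume that $V_n=f_n(h,\upsilon,Z_1,\dots,Z_{n-1})$, where $\upsilon$ is an independent vector of uniform variables. Give each player a copy of $\upsilon$. Define recursively $\mathbf V_n=f_n(h,\upsilon,z_1,\dots,z_{n-1})$, coordinate by coordinate. Let $v_n$ be its Gram–Schmidt orthonormalisation, and take $z_n$ from Lemma 4.

The coordinates of these vectors are independent copies of the scheme. The law of large numbers gives $\|v_n-\mathbf V_n\|\to0$, and (4) becomes

$$z_n=A\mathbf V_n-\Gamma\sum_{j<n}\mathbb E[V_nZ_j]\,\mathbf V_j+o(1).\tag{5}$$

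The players run this recursion without the error term, and with bounded Lipschitz functions $\tilde f_n$ in place of $f_n$. They learn $h_i$ by playing $m=-\zeta\mathbf 1$. They learn $(A\tilde{\mathbf V}_n)_i$ by playing $0$ and a small multiple of $\tilde{\mathbf V}_n$.

The error in $\tilde{\mathbf V}_n$ is at most $\|\tilde f_n-f_n\|+o(1)$, plus a constant times the Lipschitz constant of $\tilde f_n$ times the earlier errors. Choosing $\tilde f_T,\tilde f_{T-1},\dots$ in this order makes all errors as small as we like. Finally, the players play $\sum_n\mathbb E[xV_n]\tilde{\mathbf V}_n-\zeta\mathbf 1$, clipped to $[-1,1]$. ∎

This proves Theorem 1(a).

### D. From a planner to a scheme

We now prove Theorem 1(b). The idea is that a run of the planner at a single large $N$, seen from a random player, is already almost a scheme.

We first replace $A$ by $\bar A$. Split the players into $K$ nearly equal groups. Let $A=\sqrt{N/(N-1)}\,\bar A$ between different groups, and sample the diagonal blocks of $A$ independently. Then $\|A-\bar A\|\le C/\sqrt K$ whp. Given these blocks, one product with $A$ can be simulated by $K$ products with $\bar A$. We may therefore assume that the planner makes $T\le Kc_0N+1$ orthonormal queries to $\bar A$, whose span contains $x=m+\zeta\mathbf 1$.

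Suppose that, for arbitrarily large $N$, the mean regret is below $\rho-\epsilon$ with probability at least $p>0$. Put $a_n=\langle x,v_n\rangle$ and $b_n=\langle x,z_n\rangle$. For small $c_0$, the map $a\mapsto\sum a_nz_n$ has norm at most 2 whp, so $(a,b)$ lies in a bounded ball of $\mathbb R^{2T}$.

Cover this ball by $(C/\delta)^{2T}$ sets of diameter $\delta$. We obtain an event $\mathcal E$, of probability at least $\frac p2(\delta/C)^{2T}$, on which the planner succeeds, all the norm bounds hold, and $(a,b)$ varies by at most $\delta$. Let $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)$.

Talagrand's inequality [18] states that a law with relative entropy $D$ with respect to a standard Gaussian can be transported to that Gaussian with mean squared Euclidean displacement at most $2D$. Apply it under $\mathbb Q$, first to $h$ and then to the conditional law of each $z_n$ given $h,v_1,z_1,\dots,v_n$. This yields a vector $h'$ with the original law of $h$, and vectors $z'_n$ that are standard Gaussian given the past. By the chain rule for relative entropy,

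$$\mathbb E_{\mathbb Q}\Big[\Delta^{-2}\|h-h'\|^2+\sum_n\|z_n-z_n'\|^2\Big]\le\frac2N\log\frac1{\mathbb P(\mathcal E)}\le\delta^2,\tag{6}$$

provided that $c_0$ is small in terms of $\delta$ and $K$, and $N$ is large.

Pick a player $i$ uniformly and independently. Under $\mathbb Q$, the variables $h'_i$, $V_n=(v_n)_i$ and $Z_n=(z_n')_i$ form a scheme. By (6) and the choice of $\mathcal E$, the vectors $(\mathbb E[x_iV_n])_n$ and $(\mathbb E[x_iZ_n])_n$ are within $C\delta$ of $a$ and $b$. Hence $x_i$ is within $\delta$ of the span. By (4) and (6), the right-hand side of (2) is within $C\delta$ of $(\bar Ax+h)_i$ in $L^2$, again for small $c_0$.

We have found an outcome with expected regret at most $\rho-\epsilon+C\delta+C/\sqrt K$. For small $\delta$ and large $K$ this contradicts (3). ∎

## IV. Competitive and weakly cooperative games

In this section we prove Theorem 2.

### A. The last part of the noise

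Every outcome has $\|X-h\|\le2\|x\|$, so $\mathbb E\mathcal R\ge\mathbb E\mathcal R(-\zeta,h)-C\|x\|$. Since $\Delta>0$, outcomes with small regret have $\|x\|\ge c$.

Fix $0<d\le\|x\|$. We claim that there is a $\sigma$-field $\mathcal G$ and a decomposition

$$X=\hat X+dZ+\Gamma w,\qquad\|m-\hat m\|\le d,\qquad\|w\|=\mathbb E[Z'(m-\hat m)].\tag{7}$$

Here $\hat X,\hat m$ are $\mathcal G$-measurable, and each of $Z,Z'$ is standard Gaussian and independent of $\mathcal G$. In particular $\|w\|\le d$.

To see this, write $x=\sum a_nV_n$ and $U^*x=\sum b_nV_n$. Let $t$ be the last index with $\sum_{n>t}a_n^2\ge d^2$. Using extra randomness, split $a_{t+1}Z_{t+1}$ into two independent Gaussians. Add one of them to $\mathcal H_t$ to form $\mathcal G$, choosing its variance so that the unrevealed part of $Ux$ has variance $d^2$. Then take

$$\hat m=\sum_{n\le t+1}a_nV_n-\zeta,\qquad w=\sum_{n>t+1}b_nV_n,\qquad Z'\propto\sum_{n>t+1}b_nZ_n.$$

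### B. Only pure equilibria can be learnt

A player can mix only if the self-interaction cancels the noise. For $|\Gamma|<1$ it is too weak to do so.

**Lemma 6.** *Let $|\Gamma|<1$. Along any sequence of outcomes with $\mathbb E\mathcal R\to0$, we have $\|m-\operatorname{sign}X\|\to0$.*

*Proof.* Let $L$ be a large integer. Among $d=L^{-2},L^{-4},\dots,L^{-2L}$ there is one with $\mathbb P(d/L<|X|\le Ld)\le1/L$. Apply (7) with this $d$. Below, $o(1)$ refers to the limit $\mathbb E\mathcal R\to0$ followed by $L\to\infty$.

Let $S=\{|X|\le d/L\}$, $\phi=\mathbb P(S)$ and $\hat S=\{|\hat X|\le Ld/2\}$. Since $\|X-\hat X\|\le2d$, the events $S$ and $\hat S$ differ by probability $o(1)$.

On $S$ we have $|\Gamma w|\ge|\hat X+dZ|-d/L$. Also, $\mathbb E\min\{(y+Z)^2,K\}\ge\mathbb E\min\{Z^2,K\}$ for all numbers $y$ and $K>0$. Replace $S$ by $\hat S$, condition on $\mathcal G$, and then let $K\to\infty$. This gives

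$$|\Gamma|\,\|w\|/d\ge\sqrt\phi-o(1).$$

For an upper bound put $y=(m-\hat m)/d$, so that $\|y\|\le1$. Cauchy–Schwarz gives $\mathbb E[Z'y;\hat S]\le\sqrt\phi+o(1)$.

Outside $\hat S$, up to probability $o(1)$, we have $\operatorname{sign}X=\operatorname{sign}\hat X$ and $|X|\ge d$. As the regret tends to zero, $y$ is there within $o(1)$, in probability, of the $\mathcal G$-measurable variable $(\operatorname{sign}\hat X-\hat m)/d$. After truncation at $\pm K$, its contribution to $\mathbb E[Z'y]$ is therefore $o(1)$. The truncation error is at most $\|Z'\mathbf 1_{|y|>K}\|$, which is uniformly small for large $K$. Hence

$$\|w\|/d\le\sqrt\phi+o(1).$$

The two bounds force $\phi=o(1)$. Finally, $\mathbb E|m-\operatorname{sign}X|\le2\phi+2(L/d)\,\mathbb E\mathcal R$. ∎

### C. Proof of Theorem 2

*The case $\Gamma=0$.* Here $\hat X$ in (7) is Gaussian, with mean $\mu$ and variance in $[\Delta^2,\Delta^2+4]$. Therefore

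$$\|\operatorname{sign}X-\hat m\|^2\ge\mathbb E\operatorname{Var}(\operatorname{sign}X\mid\mathcal G)\ge c\,\mathbb P(|\hat X|\le d)\ge cd.$$

If $\rho(0)=0$, Lemma 6 and (7) would give $cd\le d^2$ for all small $d$. Thus $\rho(0)>0$, and by the Lipschitz property $\rho>0$ on some interval $[0,\Gamma_-]$.

*The case $-1<\Gamma<0$.* If $\rho(\Gamma)=0$, Lemmas 5 and 6 give, whp, pure profiles with arbitrarily small mean regret. We exclude these by a first-moment count, in the spirit of [19]. Constants may now depend on $\Gamma$.

For a pure profile $s$, let $x=s+\zeta\mathbf 1$ and $v=\|x\|^2+\Delta^2$. The variance $v$ takes at most $N+1$ values. The vector $X=\bar Ax+h$ has law $\mathcal N(\mu\mathbf 1,vI+\Gamma xx^{\mathsf T}/N)$. Its density with respect to the product law $\mathcal N(\mu\mathbf 1,vI)$ is at most

$$(1+\Gamma)^{-1/2}\exp\big(-|\Gamma|N\langle x,X-\mu\mathbf 1\rangle^2/2v^2\big).\tag{8}$$

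Under the product law, $\langle\operatorname{sign}X+\zeta\mathbf 1,X-\mu\mathbf 1\rangle\ge c$ and $\|X\|\le C$, except with probability $e^{-cN}$. On this event, (8) is at most $e^{-cN}$ for every $s$ that differs from $\operatorname{sign}X$ in at most $2\delta N$ places, if $\delta$ is small. There are at most $e^{C\delta\log(1/\delta)N}$ such $s$.

Next choose $\delta'$ so small that more than $\delta N$ coordinates lie in $[-\delta',\delta']$ with probability at most $4^{-N}$. Outside this event, mean regret below $\delta\delta'$ forces $s$ to differ from $\operatorname{sign}X$ in at most $2\delta N$ places. The expected number of pure profiles with mean regret below $\delta\delta'$ is thus at most

$$C(N+1)\big(2^{-N}+e^{C\delta\log(1/\delta)N-cN}\big).$$

This tends to zero for small $\delta$, so $\rho(\Gamma)>0$.

*The case $\Gamma=-1$.* This is the classical no-regret argument [1]. Projected gradient ascent with step $T^{-1/2}$ gives $\sum_{t\le T}\langle m'-m(t),X(m(t))\rangle\le C\sqrt T$ for all profiles $m'$. Since $A$ is antisymmetric, the left side equals $T\langle m'-\bar m,X(\bar m)\rangle$, where $\bar m$ is the time average. So $\bar m$ has mean regret $O(T^{-1/2})$, and Theorem 1(b) gives $\rho(-1)=0$. ∎

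## V. Strongly cooperative games

We now prove Theorem 3. From here on, constants depend only on $\zeta,\mu,\Delta$. We write $\tau=1-t$, and statements about stochastic integrands hold for almost every $t$.

### A. A reference process

**Proposition 7.** *There are times $s_0<q<1$, an integrable function $\gamma\ge0$ that vanishes on $[s_0,q]$, and a function $F(t,y)\in[-1,1]$ with the following properties. In the variable $y$, the function $F$ is odd, nondecreasing, and concave for $y\ge0$. Let $\chi_t=\int_t^1\gamma$, let $B$ be a Brownian motion independent of $h$, and put*

$$Y_{s_0}=h+\zeta\chi_q,\quad dY_t=\gamma_tM_t\,dt+dB_t,\quad M_t=F(t,Y_t),\quad u_t=\partial_yF(t,Y_t).$$

*(i) We have $dM=u\,dB$, $M_1=\pm1$, $\mathbb Eu_t=\chi_t$ and $s_0=-\zeta^2-2\zeta\mathbb EM_{s_0}$.*

*(ii) For $t<q$ we have $\mathbb EM_t^2>t$. For $t\ge q$ we have $\mathbb EM_t^2=t$, and hence $\mathbb Eu_t^2=1$.*

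*(iii) For $t\ge q$ and $r\ge\sqrt\tau$,*

$$c\sqrt\tau\le\chi_t\le C\sqrt\tau,\qquad\partial_yF(t,y)\le\frac{C}{\sqrt\tau}e^{-y^2/8\tau},\qquad\mathbb P(|Y_t|\le r)\le Cr^2.\tag{9}$$

The proof is in Appendix A.

### B. A criterion for reachability

Let $\mathbf W$ be a Brownian motion in $\mathbb R^6$ on $[q,1]$, independent of $h$ and of $B$ up to time $q$. Consider square-integrable martingales with $d\mathsf M=\mathbf u\cdot d\mathbf W$, $d\mathsf X=\boldsymbol\sigma\cdot d\mathbf W$ and $|\mathsf M|\le1$, started from

$$\mathsf M_q=M_q,\qquad\mathsf X_q=h+B_q-B_{s_0}+\Gamma\chi_q(M_q+\zeta).\tag{10}$$

**Lemma 8.** *Let $\Gamma>0$ and $\nu_t=\|\mathbf u_t\|>0$. Let $\mathbf e_t,\mathbf e'_t$ be predictable orthonormal vectors, and suppose that $\mathbf u,\boldsymbol\sigma,\mathbf e,\mathbf e'$ have zero sixth coordinate. Assume that for almost every $t$,*

$$\mathbb E[\boldsymbol\sigma\cdot\mathbf u]=(1+\Gamma)\,\nu\,\mathbb E[\mathbf u\cdot\mathbf e],\tag{11}$$

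$$\min_{a\in\mathbb R}\|\boldsymbol\sigma-\nu\mathbf e-a\mathbf u\|\le\Gamma\,\mathbb E[\mathbf u\cdot\mathbf e'].\tag{12}$$

*Then there are outcomes $(\mathsf M_1,X)$ with $\|X-\mathsf X_1\|$ arbitrarily small.*

*Proof.* Rotate $\mathbf e'$ towards the sixth axis until (12) is an equality. Write $\mathbf e^1=\mathbf e$, $\mathbf e^2=\mathbf e'$ and $b_j=\mathbb E[\mathbf u\cdot\mathbf e^j]$. Put $\mathbf n^1=\mathbf u/\nu$. Let $\mathbf n^2$ be the normalised part of $\boldsymbol\sigma-\nu\mathbf e$ that is orthogonal to $\mathbf u$ in $L^2$, or the sixth axis if that part vanishes. The hypotheses then say that

$$\boldsymbol\sigma=\nu\mathbf e^1+\Gamma(b_1\mathbf n^1+b_2\mathbf n^2).\tag{13}$$

We build a scheme for $x=\mathsf M_1+\zeta$ in two stages, as in [13].

For the first stage let $s_{n+1}=\mathbb EM_{s_n}^2$. By Proposition 7, this sequence increases strictly to $q$. Put $x_{-1}=0$ and $x_n=M_{s_n}+\zeta$, so that $\|x_n\|^2=s_{n+1}-s_0$. Take a large finite number of the pairs

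$$V_{n+1}=\frac{x_n-x_{n-1}}{\sqrt{s_{n+1}-s_n}},\qquad Z_{n+1}=\frac{B_{s_{n+1}}-B_{s_n}}{\sqrt{s_{n+1}-s_n}}.$$

We have $\mathbb E[xV_{n+1}]=\sqrt{s_{n+1}-s_n}$ and $\mathbb E[xZ_{n+1}]=\chi_q\sqrt{s_{n+1}-s_n}$. In the limit, these pairs contribute $B_q-B_{s_0}$ to $Ux$ and $\chi_q(M_q+\zeta)$ to $U^*x$.

For the second stage, cut $[q,1]$ into intervals $J_1,\dots,J_L$ of length $\delta$. For $l=1,\dots,L-1$ in turn, and $j=1,2$, append

$$V_l^j=\delta^{-1/2}\int_{J_l}\mathbf n^j\cdot d\mathbf W,\qquad Z_l^j=\delta^{-1/2}\int_{J_{l+1}}\mathbf e^j\cdot d\mathbf W.$$

The $V$'s are orthonormal by Itô's isometry. By Lévy's characterisation, each $Z$ is standard Gaussian and independent of everything listed before it. Moreover,

$$\mathbb E[xV_l^1]=\delta^{-1/2}\!\int_{J_l}\nu,\qquad\mathbb E[xV_l^2]=0,\qquad\mathbb E[xZ_l^j]=\delta^{-1/2}\!\int_{J_{l+1}}b_j.$$

The deterministic functions $\nu,b_1,b_2$ lie in $L^2[q,1]$, so their local averages, shifted or not, converge to them as $\delta\to0$. Hence the distance from $x$ to the span tends to zero. By (10) and (13), the right-hand side of (2) tends to $\mathsf X_1$. ∎

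For $\Gamma=1$, the pair $\mathsf M=M$, $\mathsf X=Y+\chi M$ satisfies (11), and both sides of (12) vanish. To reach $\Gamma<1$ we need some slack in (12), at every scale as $t\to1$.

The slack comes from the fact that a pure equilibrium constrains only the *sign* of the final payoff advantage. We may shrink its size and add independent noise to it. The shrinking lets us tilt $\mathbf e$ in (11). The noise then improves (12) at first order, while all costs are of second order.

### C. Deforming the payoffs

Let $r_k=2^{-k}\sqrt{1-q}$, $t_k=1-r_k^2$ and $I_k=[t_k,t_{k+1})$ for $k\ge0$. On $I_k$ we have $r_k^2/4\le\tau\le r_k^2$. For a small constant $\kappa$, take

$$\omega=\kappa^{5/4},\qquad R=\log(1/\kappa),\qquad1-\kappa^2\le\Gamma\le1.$$

The symbol $\eta$ denotes any bound of the form $Ce^{-cR^2}$, so $\eta=o(\kappa^3)$.

Let $B'$ be an independent Brownian motion. With $y^\pm$ the positive and negative parts of $y$, define

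$$\xi_k=\sin\frac{B'_{t_{k+1}}-B'_{t_k}}{r_k},\qquad\varphi_k(y)=\min\{(|y|-r_k)^+,r_k\},\qquad\ell_\pm=\mathbb E[Y_1^\pm\mid Y_q].$$

The drift of $Y$ points away from zero. By Tanaka's formula, $|Y_1|-|Y_t|$ therefore dominates a Brownian increment. In particular $\ell=\ell_++\ell_-\ge c$. Put

$$G(y)=y-\kappa\,\frac{\ell_-y^+-\ell_+y^-}{\ell}-(1-\Gamma)\frac{\chi_q(M_q+\zeta)}{\ell}|y|+\omega\sum_k\xi_k\varphi_k(y).$$

Let $\hat X_t=\mathbb E[G(Y_1)\mid\mathcal F_t]$, where $\mathcal F$ is the filtration of $h,B,B'$.

**Lemma 9.** *For small $\kappa$, the value $\hat X_q$ equals $\mathsf X_q$ in (10), and $|\hat X_t-Y_t|\le2\kappa|Y_t|+C\sqrt\tau$. Moreover,*

$$d\hat X=(1-\theta)(1+\chi u)\,dB+\sigma'\,dB',\qquad|\theta|\le2\kappa,\quad|\sigma'|\le\omega,$$

$$\mathbb E[\theta u(1+\chi u)]\ge c\kappa\sqrt\tau,\qquad\mathbb E[u\sigma']\ge c\omega\sqrt\tau.\tag{14}$$

*Proof.* We have $\mathbb E[Y_1\mid\mathcal F_t]=Y_t+\chi_tM_t$, and this martingale has integrand $1+\chi u\le C$. The second and fourth terms of $G(Y_1)$ have conditional mean zero at time $q$, which gives $\hat X_q$.

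The derivatives of the $\varphi_k$ have disjoint supports. With $p=\min(\ell_+,\ell_-)/\ell$ it follows that

$$\kappa p-2\omega\le1-G'\le2\kappa,\tag{15}$$

whatever values in $[-1,1]$ the $\xi_k$ take. As $G(0)=0$, this gives the bound on $\hat X_t-Y_t$.

If $f$ is nondecreasing and Lipschitz, then $\mathbb E[f(Y_1)\mid\mathcal F_t]$ has a nonnegative integrand. Indeed, adding a positive drift to $B$ on $(s,t]$ increases $Y_1$. Differentiating the Cameron–Martin formula then gives $\mathbb E[f(Y_1)(B_t-B_s)\mid\mathcal F_s]\ge0$. Consequently, if $f'\in[a,b]$, the integrand lies between $a(1+\chi u)$ and $b(1+\chi u)$. Apply this conditionally on $Y_q$, with each $\xi_k$ replaced by its current conditional expectation. We find that $\theta$ obeys the bounds in (15).

The function $\mathbb E[u_t\mid Y_q=y]$ is even and nonincreasing in $|y|$. To see this, run two copies of $Y$ independently until their absolute values meet, and couple them by symmetry afterwards. Also $p\ge c$ when $|Y_q|\le1$, because the total drift is at most $\chi_q$. Hence $\mathbb E[pu_t]\ge c\,\mathbb P(|Y_q|\le1)\chi_t$. Since $\omega\ll\kappa$, this proves the first bound in (14).

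On $I_k$ we have $\sigma'=\omega\psi_t\beta_t$, where

$$\psi_t=\mathbb E[\varphi_k(Y_1)\mid\mathcal F_t],\qquad\beta_t=r_k^{-1}e^{-(t_{k+1}-t)/2r_k^2}\cos\frac{B_t'-B'_{t_k}}{r_k}.$$

The outward drift gives $\Psi(4)r_k\le\psi_t\le r_k$. The variable $\beta_t$ is independent of $Y$ and has mean $e^{-3/8}/r_k$. The remaining claims follow. ∎

### D. Retiring decided players

The deformation changes the volatility of every player by $O(\kappa)$, whereas (12) tolerates only a mean square error of order $\tau$. Players far from indifference must therefore be treated separately. Let

$$\mathcal A_k=\{|Y_{t_k}|\le Rr_k\}.$$

By (9), $\mathbb P(\mathcal A_k)\le CR^2r_k^2$.

**Lemma 10.** *For small $\kappa$ there are martingales $\mathsf M,\mathsf X$ as in (10), with $\mathsf M_1=\pm1$ and $\mathsf M_1\mathsf X_1>0$ almost surely. They can be coupled to $(Y,B')$ so that $\mathcal A_k$ is known at time $t_k$ and the following holds for $t\in I_k$.*

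*(i) On $\mathcal A_k$, we have $\mathbf u=(u,0,\dots,0)$ and $\boldsymbol\sigma=\big((1-\theta)(1+\chi u),\sigma',0,\dots,0\big)$.*

*(ii) Off $\mathcal A_k$, the vector $\mathbf u$ lies along the third axis, and $\boldsymbol\sigma$ lies in the span of the third and fourth axes. For a predictable unit vector $\mathbf e$ along the fourth axis,*

$$\mathbb E[|\mathbf u|^2;\mathcal A_k^c]\le\eta,\qquad\mathbb E[|\boldsymbol\sigma-\nu\mathbf e|^2;\mathcal A_k^c]\le\eta\tau.$$

*(iii) $\mathbb E[u;\mathcal A_k^c]\le\eta\sqrt\tau$ and $\mathbb E[u^2;\mathcal A_k^c]\le\eta$.*

The proof is in Appendix B.

### E. Verification of the criterion

Fix $t\in I_k$ and write $\mathbb E'=\mathbb E[\,\cdot\,;\mathcal A_k]$. By Lemma 10,

$$\mathbb E'u=\chi+O(\eta\sqrt\tau),\qquad\mathbb E'u^2=1+O(\eta),\qquad\nu=1+O(\eta),$$

and (14) holds with $\mathbb E'$ in place of $\mathbb E$. By Cauchy–Schwarz and (9), $\mathbb E'u^3\asymp\tau^{-1/2}$.

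Off $\mathcal A_k$, take $\mathbf e$ from Lemma 10 and let $\mathbf e'$ be the fifth axis. On $\mathcal A_k$ take, in the first two coordinates,

$$\mathbf e=(\cos\vartheta,\sin\vartheta),\qquad\mathbf e'=(\sin\vartheta,-\cos\vartheta),\qquad\vartheta=\arcsin(\alpha\sqrt\tau\,u).$$

Here $\alpha=\alpha_t$ is a small deterministic number.

Since $1-\Gamma\le\kappa^2$, condition (11) takes the form

$$2\,\mathbb E'[u(1-\cos\vartheta)]=\mathbb E'[\theta u(1+\chi u)]+O(\kappa^2\sqrt\tau).$$

The left side is $\asymp\alpha^2\sqrt\tau$, and the right side is $\asymp\kappa\sqrt\tau$. In (11) itself, only the right side depends on $\alpha$, and it is continuous and strictly decreasing. There is therefore a unique solution $\alpha_t\asymp\sqrt\kappa$, and it is measurable in $t$.

For (12) choose $a=\chi$. On $\mathcal A_k$, the first coordinate of $\boldsymbol\sigma-\nu\mathbf e-\chi\mathbf u$ is $O(\kappa)$, and the second is $\sigma'-\nu\alpha\sqrt\tau u$. Expanding the square and using (14) gives

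$$\|\boldsymbol\sigma-\nu\mathbf e-\chi\mathbf u\|^2\le\big(\alpha^2-c\alpha\omega+CR^2\kappa^2\big)\tau.$$

On the other side,

$$\big(\Gamma\,\mathbb E[\mathbf u\cdot\mathbf e']\big)^2=\Gamma^2\alpha^2\tau(\mathbb E'u^2)^2\ge(\alpha^2-C\kappa^3)\tau.$$

The gain $\alpha\omega\asymp\kappa^{7/4}$ exceeds the cost $C\kappa^2\log^2(1/\kappa)$ for small $\kappa$, uniformly in $t$. Fix such a $\kappa$ and set $\Gamma_+=1-\kappa^2$. Lemma 8 applies, and so $\rho=0$ on $[\Gamma_+,1]$.

Now apply Lemma 5, and let each player take the sign of the output. The resulting profile and its payoff advantages are arbitrarily close to independent copies of $(\mathsf M_1,\mathsf X_1)$. Since $\mathsf M_1\mathsf X_1>0$ almost surely, Theorem 3(a) follows.

### F. The remaining players

In step $j=1,2,\dots$, let every player whose regret exceeds $\epsilon(1-2^{-j})$ switch action. Let $f_j$ be the fraction who do. A player can switch in step $j+1$ only if step $j$ changed that player's $X_i$ by more than $\epsilon2^{-j-1}$. Since $\|A\|\le3$, this gives $f_{j+1}\le K_jf_j$ with $K_j=C4^j/\epsilon^2$.

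By a union bound, whp and simultaneously for all $f\le1$, every submatrix of $A$ with at most $fN$ rows and columns has squared norm at most $Cf\log(e/f)\le C\sqrt f$. Applying this to the players who switch in the two steps improves the estimate to

$$f_{j+1}\le C(K_jf_j)^{3/2}.$$

By part (a), we can make $f_1$ as small as we like. Then $f_j$ decays doubly exponentially, and drops below $1/N$ after $O(\log\log N)$ steps. The thresholds increase, so nobody switches again. This proves Theorem 3(b). ∎

## VI. Conclusions and discussion

For the biased and grand-canonical SK games, learnability is a property of the ensemble. Either uncoupled players can approach a Nash equilibrium in a bounded number of rounds, or even a planner needs order $N$ rounds. The learnable values of $\Gamma$ form a closed set $\mathcal L$ with

$$\{-1\}\cup[\Gamma_+,1]\subseteq\mathcal L\subseteq\{-1\}\cup(\Gamma_-,1],\qquad0<\Gamma_-<\Gamma_+<1.$$

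This bears on the phase diagram of [4]. A fixed point of Sato–Crutchfield learning with memory-loss parameter $\lambda$ has regret at most $\lambda\log2$. If $-1<\Gamma\le\Gamma_-$ and $\lambda\log2<\rho(\Gamma)$, the discrete-time dynamics therefore stays away from every fixed point for order $N$ steps, whp. This includes part of the region $\Gamma>0$ that [4] assigns to the multiple-fixed-point phase.

We have not shown that $\mathcal L\setminus\{-1\}$ is a single interval, nor located its lower end. Our rule is designed for the ensemble, and we give no bound on how its number of rounds depends on $\epsilon$. Whether a familiar rule, such as best response or fictitious play, succeeds for some $\Gamma<1$ remains open.

## Appendix A: Construction of the reference process

### 1. A penalised problem

Let $T_n=1-1/n$. Let $\gamma\ge0$ be continuous on $[-3,T_n]$ and zero afterwards, and solve the viscous Burgers equation

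$$F_t+\tfrac12F_{yy}+\gamma FF_y=0,\qquad F(1,y)=\operatorname{sign}y.$$

By standard parabolic theory, $F$ is odd, $|F|\le1$ and $u=F_y>0$, and all $y$-derivatives are bounded for $t\le T_n$. The maximum principle for $F_{yy}$ on $y>0$ shows that $F$ is concave there.

With $Y$ and $M$ evolving as in Proposition 7, we have $dM=u\,dB$, and $u_t$ has drift $-\gamma u_t^2$. For $y>0$, the value $F(t,y)$ is the probability that $Y$, started at $y$, avoids zero until time 1. Hence

$$1-F(t,y)\le2\Psi(y/\sqrt\tau),\qquad\mathbb Eu_s-\mathbb Eu_t=\int_s^t\gamma\,\mathbb Eu^2.\tag{A1}$$

Given a triple $(s_0,b,g)$, take $\gamma=n(g^+)^2$ on $[-3,T_n]$ and $Y_{s_0}=h+\zeta b$. Map the triple to

$$\big(-\zeta^2-2\zeta\mathbb EM_{s_0},\ \ \mathbb Eu_{s_0},\ \ t\mapsto t-\mathbb EM^2_{t\vee s_0}\big).$$

The first entry lies in $[-3,\bar s]$, where $\bar s=\max\{0,1-2\mathbb P(h>0)\}<1$. The second lies in $[0,1/\Delta]$, by Gaussian integration by parts. If $|g|\le4$, the third is bounded by 4 and Lipschitz, with a constant depending only on $n$. The map is continuous, so for $T_n>\bar s$ Schauder's theorem gives a fixed point.

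At the fixed point, $g(s_0)=-\mathbb E(M_{s_0}+\zeta)^2\le-c$ and $\dot g=1-\mathbb Eu^2\le1$. Thus $\gamma=0$ up to time $s_0+c$.

Let $\Phi$ solve $\Phi_t+\frac12\Phi_{yy}+\frac12\gamma\Phi_y^2=0$ with $\Phi(1,y)=|y|$, so that $\Phi_y=F$. Itô's formula and $|Y_1|=M_1Y_1$ give

$$\mathbb E\Phi(s_0,Y_{s_0})=\mathbb E[M_1(Y_{s_0}+B_1-B_{s_0})]+\tfrac12\int\gamma\,\mathbb EM^2.$$

By comparison, $\Phi(s_0,y)\ge y+\frac12\int\gamma$. Since $\mathbb EM_t^2<t$ wherever $\gamma>0$, we obtain, uniformly in $n$,

$$\int(1-t)\gamma_t\,dt\le C.\tag{A2}$$

### 2. A monotone quantity

We now bound $\gamma$ in $L^2$. The argument is a form of Lasry–Lions monotonicity [20], applied to a shift in time.

Regard $u$ as a function of $(t,M)$. It satisfies $\partial_tu=-Q/2$, where

$$Q=u^2(u_{MM}+2\gamma)=u_{yy}-u_y^2/u+2\gamma u^2.$$

The function $Q$ is bounded, because $u_y^2\le2u\sup|u_{yy}|$ for positive $u$. Differentiating in $t$ gives

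$$\partial_tQ+\tfrac12u^2Q_{MM}=-Q^2/u+2\dot\gamma u^2.$$

Put $H=2\gamma-\mathbb EQ$ and $D=H-2\gamma$. By Itô's formula, with localisation, and Cauchy–Schwarz,

$$\dot H=\mathbb E[Q^2/u]+2\dot\gamma\dot g\ge D^2/\mathbb Eu.\tag{A3}$$

Here $\dot\gamma\dot g\ge0$ because $\gamma$ is a nondecreasing function of $g$.

Let $I=[t,t+l]$ be an interval whose concentric triple $3I$ lies in $[s_0,T_n]$. Let $a$ bound both $\sup_{3I}\mathbb Eu$ and $\int_{3I}\gamma$. Take a cutoff $0\le\psi\le1$ supported in $3I$, equal to 1 on $2I$, with $|\dot\psi|\le2/l$. Then

$$\int\psi^2D^2\le a\int\psi^2\dot H=-2a\int\psi\dot\psi\,(D+2\gamma)\le\frac{4a}l\Big(\int\psi|D|+2a\Big).$$

Cauchy–Schwarz gives $\int_{2I}D^2\le Ca^2/l$, and hence $\int_{2I}|H|\le Ca$. As $H$ is monotone, $|H|\le Ca/l$ on $I$. Therefore

$$\int_I\gamma^2\le Ca^2/l.\tag{A4}$$

### 3. A gradient bound

We claim that

$$\int_t^{t+l}\gamma^2\le\Lambda\quad\Longrightarrow\quad\sup_yu(t,y)\le C_\Lambda l^{-1/2}.\tag{A5}$$

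Run time backwards from $t+l$. Put $E_0=\int u^2dy$, $E_1=\int u_y^2dy$ and $\bar u=\sup_yu=u(\cdot,0)$. From $\int u\,dy=2$ we get $E_0\le2\bar u$ and $\bar u^3\le CE_1$. The equation for $u$ gives

$$E_0'=-E_1-2\gamma\int Fuu_y\,dy\le-\tfrac12E_1+2\gamma^2E_0,\qquad\bar u'\le\gamma\bar u^2.$$

Since $E_1\ge cE_0^3$, we have $E_0\le C_\Lambda l^{-1/2}$ on $[t,t+l/2]$. On that half, $\int\bar u^3\le C\int E_1\le C_\Lambda l^{-1/2}$. So $\bar u\le C_\Lambda l^{-1/2}$ at some time in it, and $\int\bar u^2\le C_\Lambda$. From then on, $\log\bar u$ increases by at most $\int\gamma\bar u\le C_\Lambda$. This proves (A5).

### 4. Removing the penalty

We have $\mathbb Eu_t\le1/\Delta$. By (A2), (A4) and (A5), away from $t=1$ the functions $\gamma_n$ are bounded in $L^2$ and the $F_n$ are uniformly Lipschitz in $y$. The martingale property makes the $F_n$ equicontinuous in $t$.

Along a subsequence, $s_0$ and $b$ converge, $\gamma_n\to\gamma$ weakly, and $F_n\to F$ locally uniformly. The diffusions converge by Gronwall's inequality. By concavity, $\partial_yF_n(t,y_n)\to\partial_yF(t,y)$ whenever $y_n\to y\ne0$ and the last derivative exists. Since $Y_t$ has a density, both $dM=u\,dB$ and (A1) pass to the limit.

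By (A2), the limit $g(t)=t-\mathbb EM_t^2$ is nonpositive. In particular $M_1=\pm1$ and $g(1)=0$. Where $g<0$ we have $\gamma=0$, so $u_t$ is a martingale there and $g$ is concave. A concave function cannot be negative between two zeros. Thus $g=0$ on $[q,1]$, where $q>s_0$ is the first zero.

If $q=1$, then $Y$ would be a Brownian motion, and $1-\mathbb EM_t^2\ge c\sqrt\tau$. This contradicts $g\le0$, so $q<1$.

Since $\mathbb E[|M_1-M_t|\mid\mathcal F_t]=1-M_t^2$, the conditional Hölder inequality gives

$$\int_t^1\mathbb Eu=\mathbb E[(M_1-M_t)(B_1-B_t)]\le C\sqrt\tau\;\mathbb E(1-M_t^2)^{3/4}.\tag{A6}$$

For $t\ge q$ this is $O(\tau^{5/4})$, so the decreasing function $\mathbb Eu_t$ tends to zero. Now (A1) gives $\mathbb Eu_t=\chi_t<\infty$, and hence $b=\chi_q$. This proves (i) and (ii).

### 5. Scaling near the end

Let $S_t=|Y_t|+\chi_t/2$. We show that $\mathbb P(S_t\le r)\le Cr^2$ for $t\ge q$ and $r\ge\sqrt\tau$. This is a counterpart of the Palmer–Pond bound on small local fields [21].

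Let $K<\infty$ be the supremum of $\mathbb P(S_t\le r)/r^2$ over such pairs with $r\ge r_*$, where $r_*>0$ is arbitrary. The case $r^2\ge1-q$ is trivial. Otherwise put $s=1-r^2\in[q,t]$.

Since $M_1Y_1\ge0$, we have $1-|M_s|\ge\Psi((|Y_s|+\chi_s)/r)$. As $\mathbb E(1-M_s^2)=r^2$, this gives $\mathbb P(S_s\le Lr)\le C_Lr^2$ for every $L$.

By the maximal inequality for the supermartingale $1-M^2$, the process $|M|$ visits $[0,\frac12]$ after time $s$ with probability at most $\frac43r^2$. If it does not, then $S_t\ge S_s+\operatorname{sign}(Y_s)(B_t-B_s)$. Hence

$$\frac{\mathbb P(S_t\le r)}{r^2}\le\frac43+C_L+K\sum_{j\ge L}(j+1)^2\Psi(j-1).$$

For a large integer $L$ the sum is below $\frac12$. So $K\le C$, independently of $r_*$.

Let $k_t=\chi_t/\sqrt\tau$. The bound just proved and (A1) give $\mathbb E(1-M_t^2)^{1/4}\le C(1+k_t)^2\tau$. Interpolating with $\mathbb E(1-M_t^2)=\tau$, we get

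$$\mathbb E(1-M_t^2)^{3/4}\le C(1+k_t)^{2/3}\tau.$$

By (A6) and the monotonicity of $\chi$, it follows that $k_{t+\tau/2}\le C(1+k_t)^{2/3}$. Since $k$ is bounded on $[q,(1+q)/2]$, it is bounded on $[q,1)$.

Apply (A4) and (A5) to the approximations, with $l=c\tau$, and let $n\to\infty$. The quantity $a$ is then at most $C\sqrt\tau$, so $\partial_yF\le C/\sqrt\tau$. The Gaussian factor in (9) follows from (A1) and the concavity bound $\partial_yF(t,y)\le2(1-F(t,y/2))/y$. Finally, $1=\mathbb Eu_t^2\le C\chi_t/\sqrt\tau$. This proves (iii). ∎

## Appendix B: Proof of Lemma 10

### 1. Tail bounds

The drift of $Y$ points outwards. Given $\mathcal F_{t_k}$, the process $|Y|$ therefore falls to $|Y_{t_k}|/2$ with probability at most $\exp(-Y_{t_k}^2/8r_k^2)$. By the last bound in (9), for every fixed $c_1>0$,

$$\mathbb E\big[\exp(-c_1Y_{t_k}^2/r_k^2);\mathcal A_k^c\big]\le\eta r_k^2.\tag{B1}$$

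Together with the bound on $\partial_yF$ in (9), this proves (iii).

On $\mathcal A_k^c$, let $\varsigma=\operatorname{sign}Y_{t_k}$ and define the return index

$$J=J_k=\min\{j>k:\varsigma Y_{t_j}\le Rr_j\}\in\mathbb N\cup\{\infty\}.$$

Then $\pi=\mathbb P(J<\infty\mid\mathcal F_{t_k})\le\exp(-Y_{t_k}^2/8r_k^2)\le\frac12$.

Let $\iota=\mathbf 1_{J=\infty}$. If $J<\infty$, put $(M^*,X^*)=(M_{t_J},\hat X_{t_J})$. If $J=\infty$, put $M^*=M_1=\varsigma$ and

$$X^*=X^\infty:=\mathbb E[\hat X_1\mid\mathcal F_{t_k},J=\infty].$$

By optional stopping, $(M^*,X^*)$ has conditional mean $(M_{t_k},\hat X_{t_k})$. For small $\kappa$, Lemma 9 gives $\varsigma\hat X_{t_k}\ge\frac34Rr_k$, and $\varsigma\hat X_{t_J}\le\frac34Rr_k$ when $J<\infty$. Hence

$$\varsigma X^\infty\ge\tfrac34Rr_k.\tag{B2}$$

The conditional variances of $\iota$ and $M^*$ are at most $4\pi$. That of $X^*$ is at most

$$2\,\mathbb E[(\hat X_{t_J}-\hat X_{t_k})^2;J<\infty\mid\mathcal F_{t_k}]\le Cr_k^2\sqrt\pi,$$

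because $\hat X$ has bounded integrands.

### 2. The construction

We generate the path $(B,B')$ piece by piece. A player is *live* at $t_k$ if this path has been generated exactly up to $t_k$. In that case $(\mathsf M,\mathsf X)=(M,\hat X)$ at that time. Everybody is live at $t_0$.

A live player on $\mathcal A_k$ uses $(dB,dB')=(dW^1,dW^2)$ during $I_k$ and follows $(M,\hat X)$.

A live player off $\mathcal A_k$ *departs*. During $I_k$ it uses $W^3$ to sample the continuation of the path up to $t_J$, where $t_\infty=1$, with the correct conditional law. Let $\iota_t,M_t^*,X_t^*$ be the resulting conditional expectations. They are constant after $t_{k+1}$.

By (B1) and the variance bounds, the expected quadratic variations of $\iota_t$, $M_t^*$ and $X_t^*/r_k$ on the event of departure sum to at most $\eta r_k^2$. Let $\varrho$ be the rate of this sum. A deterministic time change of $I_k$, with $(\varrho(s)+\eta)\,ds$ proportional to $dt$, makes the rate at most $C\eta$ at all times. We use this version.

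From departure until $t_J$ we set

$$\mathsf M_t=M_t^*,\qquad\mathsf X_t=X_t^*+\varsigma\,\iota_t\,(P_t-P_{t_k}).\tag{B3}$$

Here $P_{t_k}=Rr_k/2$ and $dP=\nu\,dW^4$, except that $P$ is held constant for the rest of $I_j$ if it hits $Rr_j/4$ during $I_j$. Thus $P_{t_j}\ge Rr_j/2$ for all $j\ge k$. There is no circularity, since $\nu$ depends only on $\mathsf M$. Both processes in (B3) are martingales, as $\iota$ and $P$ are driven by different coordinates.

If $J<\infty$, the player *waits* at $(M_{t_J},\hat X_{t_J})$ from $t_{k+1}$ until $t_J$, and is then live again. If $J=\infty$, the player has *retired*. Then $\mathsf M_1=\varsigma$, and $\varsigma\mathsf X_1\ge Rr_k/4>0$ by (B2).

The assembled path has its original law. On $\mathcal A_k$ the player is always live at $t_k$, which gives (i). For $k\ge1$, being live at $t_k$ implies $\mathcal A_{k-1}$ or $J_{k-1}<\infty$. So, for all $k$,

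$$\mathbb P(\text{live at }t_k)\le CR^2r_k^2.\tag{B4}$$

By the Borel–Cantelli lemma, the player retires almost surely.

### 3. Estimates off $\mathcal A_j$

Let $t\in I_j$. Off $\mathcal A_j$, only players departing at $t_j$ have $\mathbf u\ne0$. This gives the first bound in (ii), and $\nu\le2$.

Take $\mathbf e$ to be $\varsigma$ times the fourth axis. The third coordinate of $\boldsymbol\sigma$ comes from $dX^*+\varsigma(P_t-P_{t_j})\,d\iota$, for players departing at $t_j$. Its mean square is at most $\eta\tau$, because $P$ is independent of $\iota$.

The fourth coordinate of $\boldsymbol\sigma-\nu\mathbf e$ has modulus $\nu(1-\iota_t)$ when $P$ is moving, and $\nu$ when $P$ is held. A waiting player has $J_j<\infty$. By (B1), waiting and departing players therefore contribute at most $\eta\tau$ to $\mathbb E[1-\iota_t]$. It remains to bound the probability that $P$ is held.

For a departure at $t_k$, Itô's formula shows that $\mathbb EP^{-4}$ grows by at most a factor $e^{C/R^2}\le2$ per block. Hence

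$$\mathbb E\big(Rr_j/2P_{t_j}\big)^4\le8^{-(j-k)}.$$

Given $P_{t_j}\ge Rr_j/2$, the barrier is hit during $I_j$ with probability at most $\exp(-cP_{t_j}^2/r_j^2)\le\eta\,(Rr_j/2P_{t_j})^4$. By (B4), the total probability of being held in $I_j$ is at most

$$\sum_{k\le j}CR^2r_k^2\,\eta\,8^{-(j-k)}\le CR^2\eta\,r_j^2.$$

The factor $R^2$ is absorbed into $\eta$. This proves (ii). ∎
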